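# Near-Optimal Macro-Actions from Any Accurate Sensor in POMDPs with Well-Conditioned Gaussian Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

This work bounds the value of information (VoI) in a partially observable Markov decision process (POMDP) by the accuracy with which its state can be tracked. We study Lipschitz problems in fixed dimension, with Gaussian process noise and a fixed duration divided into $H$ steps. The noise may depend on the state and the action and may vanish, but it must be well conditioned on a fixed subspace. The sensor is arbitrary. If some estimator stays within $\varepsilon\ge H^{-1/2}$ of the state with probability at least $1-\varepsilon$ under every policy, then $O(\varepsilon^{-2})$ macro-actions suffice to come within $\tilde O(\varepsilon)$ of the fully observed optimum, uniformly in $H$. For position sensors with sub-Gaussian noise $r\le1$ and a known initial state, it follows that $N$ readings give regret $\tilde O(N^{-1/2}+(r^2/N)^{1/4})$, and that exact VoI backups with threshold $\tau$ give regret $\tilde O(\tau^{1/3}+(r^2\tau)^{1/5})$. All three rates are worst-case optimal up to logarithms. If only the time-averaged root-mean-square error $\bar\varepsilon\ge 2/H$ is controlled, the optimal rate is $\sqrt{\bar\varepsilon}$, and the conditioning assumption is not needed.

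## 1 Introduction

An agent that acts in open loop avoids branching on observations, but gives up the reward those observations would have earned. Flaspohler, Roy and Fisher [1] turned this trade-off into a method for discovering macro-actions: skip an observation whenever its VoI is at most $\tau$. Their analysis charges $\tau$ at every step, for a total of $H\tau$ without discounting. It does not say how many observations a task needs. It also becomes vacuous when the same physical task is modeled at a higher control rate.

The intuition behind their method is that information is worth little when the state is already well localized. This is difficult to prove uniformly in the control rate. The value function may be only Lipschitz, and the best action may switch on scales the sensor cannot resolve. Sensor errors may also be biased, persistent, and correlated with the agent's own decisions. Charging a localization error $\varepsilon$ at each step gives $H\varepsilon$.

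This paper shows that the error need only be paid once, up to logarithms. Consider Lipschitz dynamics with well-conditioned Gaussian noise. Suppose some estimator stays within $\varepsilon\in[H^{-1/2},1/2]$ of the state, except with probability $p$, under every policy. Let $V^{\rm full}$ be the optimal expected reward under full observation and $V^{MA}$ that of our macro-action policy. Our main result (Theorem 5.2) is

$$V^{\rm full}-V^{MA}\le C\big(\varepsilon\log^6(1/\varepsilon)+p\big).\tag{1}$$

The constant does not depend on $H$, the number of actions, or the sensor. Noise, bias, quantization, delay and missing readings enter only through $\varepsilon$ and $p$. Eq. 1 is therefore an approximate separation principle: any sensing scheme that keeps the state localized supports near-optimal control, for all Lipschitz rewards.

The policy copies the actions of a simulated, fully observed system. To keep that simulation near the real state without distorting its law, we show that any sensor with small bounded error can emulate a Gaussian sensor. The emulation error is exponentially small once a little process noise has been added (Lemma 5.3).

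Section 6 uses Eq. 1 to answer two questions for this class of problems, with matching lower bounds up to logarithms. How many readings does near-optimal control require? And how much reward does VoI thresholding lose?

## 2 Related Work

Hansen, Barto and Zilberstein [2] mix open- and closed-loop control by putting a price on sensing. The VoI rule of [1] and its development by Laouar, Ho and Sunberg [3] have regret bounds that sum the threshold over the planning horizon. These bounds hold for general POMDPs. We use diffusive structure to remove the dependence on the number of steps.

The closest comparison is Bozkurt, Mahajan, Nayyar and Ouyang [4], who bound the loss of certainty-equivalent control for arbitrary state estimators. In our setting their bound is of order $H\varepsilon$. Dean and Recht [5] obtain a loss linear in the perception error for linear systems. For controlled diffusions with exact observations, Krylov [6] and Jakobsen, Picarelli and Reisinger [7] bound the cost of holding actions for time $h$ by $O(h^{1/6})$ and $O(h^{1/4})$, without a conditioning assumption. Demirci, Pradhan and Yüksel [8] compare a partially observed diffusion with its discretizations. We instead compare partial with full observation, and allow the action to control the noise.

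Our construction borrows several ideas. Following a simulated system is the *control with a guide* of Krasovskii and Subbotin [9]. Completing a martingale to a fixed covariance is a classical device in central limit theory [10]. Preserving a conditional law between two coupled processes is intertwining [11]. Lou, Bresler and Pananjady [12] convert between specific noise models by taking the positive part of a signed kernel. We use that step, with a signed kernel for arbitrary bounded errors, built by an iteration like those used to reconstruct band-limited functions [13].

## 3 Planning Preliminaries

Let $\Delta=1/H$. The state lies in $\mathbb R^d$, and noise enters its first $m$ coordinates. We identify these coordinates with $\mathbb R^m$ and write $\Pi$ for the projection onto them. The action set is finite. For $0\le t<H$,

$$x_{t+1}=x_t+\Delta\,\mu_t(x_t,a_t)+\sqrt\Delta\,\sigma_t(x_t,a_t)\,w_t,\tag{2}$$

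where $\sigma_t$ is an $m\times m$ matrix and $w_t\sim\mathcal N(0,I_m)$ is independent of the past. The initial state has finite second moment. The total reward is $\Delta\sum_{t<H}f_t(x_t,a_t)+g(x_H)$.

Before choosing $a_t$, the agent receives a reading $z_t$, possibly empty. It is drawn from an arbitrary known kernel given $(x_{0:t},a_{0:t-1},z_{0:t-1})$. A policy may use the readings, its past actions and private randomness. All spaces are standard Borel.

A *tracker* is a sequence of estimates $\hat x_t$ computed from $(z_{0:t},a_{0:t-1})$. It is *$(\varepsilon,p)$-accurate* if, under every policy,

$$\mathbb P\Big(\max_{t<H}|\hat x_t-x_t|>\varepsilon\Big)\le p.$$

Let $V_t(x)$ be the optimal value function under full observation, $a_t^*(x)$ an optimal feedback, and $V^{\rm full}=\mathbb E V_0(x_0)$. Let $V^*\le V^{\rm full}$ be the optimal value with the given sensor. The gap $V^{\rm full}-V^*$ is the total value of perfect information.

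A *macro-action* is an action sequence fixed at the moment it begins. The tracker may record readings during its execution. In Section 6.1 readings are skipped altogether, as in [1]. Throughout, $G$ and $G'$ denote fresh standard Gaussian vectors.

## 4 Generating Macro-Actions from a Tracker

The agent maintains a simulated state $y_t$, called the *guide*. The guide should be distributed like an optimal trajectory and should also stay near $x_t$. We reconcile these requirements by keeping a Gaussian *reserve* $\xi_t$ between the real and simulated noise. The guide draws its next stretch of noise from the reserve. Executing the resulting actions produces real noise of approximately the same covariance, which refills the reserve.

The parameters are

$$L=12\log(1/\varepsilon),\qquad s=3C_*L\varepsilon,\qquad n=\lfloor c_*H/L^4\rfloor,$$

with constants $C_*$ and $c_*$ fixed in Section 5. Time is divided into *epochs* of $n$ steps, the last possibly shorter.

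### 4.1 Rollouts from a Gaussian Seed

A *rollout* $\omega$ from $(t,y)$ simulates Eq. 2 with actions $a_u=a_u^*(y_u)$ and its own noise $\tilde w_u$. Its accumulated noise and covariance are

$$M=\sqrt\Delta\sum_u\sigma_u(y_u,a_u)\tilde w_u,\qquad S=\Delta\sum_u(\sigma_u\sigma_u^\top)(y_u,a_u).$$

It stops when $\operatorname{tr}S\ge s^2/2$ or the epoch ends. Rollouts are thus long where the dynamics are predictable. For small $\varepsilon$ we will have $\operatorname{tr}S\le s^2$. Define the *seed*

$$q=M+(s^2I-S)^{1/2}G,\tag{3}$$

and let $\mathcal K_{t,y}(\cdot\mid q)$ be the conditional law of the rollout given its seed.

### 4.2 Emulating a Gaussian Sensor

Ideally the reserve is $\xi=q+q'$, with $q,q'$ independent $\mathcal N(0,s^2I)$, and the agent samples $q$ given $\xi$. However, it only has an estimate $\hat\xi\sim\Gamma(\cdot\mid\xi)$ for some kernel $\Gamma$. The following *emulator* corrects for this.

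Work in units where $s=1$. The ideal density of $q$ given $\xi=x$ is

$$k_q(x)=\pi^{-m/2}e^{-|q-x/2|^2}.$$

Fix a real, even Schwartz function $\Phi_0$ on $\mathbb R^m$ whose Fourier transform takes values in $[0,1]$ and equals $1$ on the ball of radius $2$. Put

$$\Phi(x)=(3L)^m\,\Phi_0(3Lx)\,e^{-L|x|^2}.$$

Write $\Gamma\phi(x)=\int\phi\,d\Gamma(\cdot\mid x)$ and $\mathcal Tu=(I-\Gamma)(\Phi*u)$. Define

$$u_q=\sum_{j\ge0}\mathcal T^j(I-\Gamma)k_q,\qquad \psi_q=k_q+\Phi*u_q.\tag{4}$$

On input $\hat\xi$, the emulator samples a seed $\hat q$ from the density proportional to $q\mapsto\max\{\psi_q(\hat\xi),0\}$.

### 4.3 Chaining Rollouts into a Policy

At the start $t_0$ of an epoch, the agent sets $y_{t_0}=\hat x_{t_0}$ and draws a fresh $\xi_{t_0}\sim\mathcal N(0,2s^2I)$. Within the epoch, the reserve and its estimate are

$$\xi_t=\xi_{t_0}+\sqrt\Delta\sum_{u=t_0}^{t-1}\sigma_u(y_u,a_u)(w_u-\tilde w_u),\qquad \hat\xi_t=\xi_{t_0}+\Pi(\hat x_t-y_t).\tag{5}$$

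Let $t_k$ be the starting time of rollout $\omega_k$, and let $\mathcal V_k=(y_{t_0},\omega_0,\dots,\omega_{k-1})$ be the guide's history. At time $t_k$ the agent does the following.

1. It passes $\hat\xi_{t_k}$ to the emulator for the kernel $\Gamma_k(\cdot\mid\mathcal V_k,\cdot)$ defined below, obtaining $\hat q$.
2. It samples $\omega_k\sim\mathcal K_{t_k,y_{t_k}}(\cdot\mid\hat q)$ and appends it to the guide.
3. It executes the actions of $\omega_k$ as one macro-action.

The kernels are defined through an *assisted run* of this procedure. In that run, $\hat x_t$ is replaced by $x_t$ whenever their distance exceeds $\varepsilon$. Then $\hat\xi_{t_k}$ is replaced by $\xi_{t_k}$ whenever their distance exceeds $3\varepsilon$. Let $\Gamma_k$ be the conditional law of the resulting reserve estimate given $(\mathcal V_k,\xi_{t_k})$, in a version that never moves a point by more than $3\varepsilon$.

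This definition is not circular, because $\Gamma_k$ depends only on the assisted run up to time $t_k$. The actual policy uses the same kernels and makes no replacements.

**Method Summary** The emulator converts the tracker's output into a Gaussian seed. The seed generates a stretch of optimal closed-loop behavior, which the agent replays in open loop. At each new epoch, the guide restarts from the current estimate.

## 5 Analysis

**Assumption 5.1.** *There are constants $\Lambda,\kappa\ge1$ such that, for all $t$ and $a$:*

*(a) The functions $\mu_t,\sigma_t,f_t,g$ are bounded by $\Lambda$ and $\Lambda$-Lipschitz in $x$, using the Frobenius norm for matrices.*

*(b) At every $x$, $\ \sigma_t\sigma_t^\top\succeq\kappa^{-1}\operatorname{tr}(\sigma_t\sigma_t^\top)\,I_m$.*

Part (b) holds for uniformly nondegenerate noise on $\mathbb R^m$, and it is automatic when $m=1$. It also allows the state or the action to switch the noise off. Below, $C$ denotes constants depending only on $d,\Lambda,\kappa$.

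**Theorem 5.2.** *Suppose Assumption 5.1 holds and there is an $(\varepsilon,p)$-accurate tracker with $H^{-1/2}\le\varepsilon\le1/2$. Then some policy executes at most $C\varepsilon^{-2}$ macro-actions and has expected reward $V^{MA}$ satisfying*

$$V^{\rm full}-V^*\le V^{\rm full}-V^{MA}\le C\varepsilon\log^6(1/\varepsilon)+4\Lambda p.$$

The proof bounds the emulation error (Lemma 5.3), identifies the law of the guide (Lemma 5.5), and shows that the state follows the guide (Lemma 5.6).

Total rewards lie in $[-2\Lambda,2\Lambda]$, so we may assume that $\varepsilon$ is below any fixed constant. Since $\Delta\le\varepsilon^2$, we then have $n\ge1$ and $\Lambda^2\Delta\le s^2/2$. Every rollout therefore has $\operatorname{tr}S\le s^2$. An epoch contains at most $K=\lfloor1+2\Lambda^2/s^2\rfloor\le\varepsilon^{-2}$ rollouts.

We use two standard facts. First, one step of Eq. 2 with a common action and common noise multiplies the mean squared distance between two states by at most $1+C\Delta$. By backward induction, every $V_t$ is $C$-Lipschitz.

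Second, let $Z$ be a martingale in $\mathbb R^m$ started at zero. Suppose its increments are conditionally Gaussian, with covariance traces summing to at most $v$. The exponential maximal inequality in each coordinate gives

$$\mathbb P\Big(\max_t|Z_t|>\sqrt{2mvL}\Big)\le2me^{-L}.\tag{6}$$

### 5.1 Emulation Error

**Lemma 5.3.** *There is a constant $C_*=C_*(m)$ with the following property. Let $L\ge1$, and let $\Gamma$ move no point by more than $\delta=1/(C_*L)$. Let $\xi=q+q'$, with $q,q'$ independent standard Gaussians. Draw $\hat\xi\sim\Gamma(\cdot\mid\xi)$ and let $\hat q$ be the emulator's output. The emulator is well defined, and for every $\rho\in(0,1]$,*

$$d_{TV}\big((\hat q,\ \xi+\rho G),\ (q,\ \xi+\rho G)\big)\le C(m,\rho)\,e^{-L/2}.$$

No smoothness or unbiasedness is required of $\Gamma$. The correction in Eq. 4 moves the error to high frequencies, where the noise $\rho G$ removes it.

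*Proof.* **Convergence.** Let $\chi(v)=v^2$ for $0\le v\le\sqrt L$, and $\chi(v)=2\sqrt L\,v-L$ for $v>\sqrt L$. Define

$$W_q(x)=e^{-\chi(|q-x/2|)},\qquad\|\phi\|_q=\sup_x\frac{|\phi(x)|}{W_q(x)}.$$

Since $0\le\chi'\le2\sqrt L$, we have $W_q(x+v)\le e^{\sqrt L|v|}W_q(x)$. Since $\chi(v)\ge2v-1$, we have $\int W_q(x)\,dq\le C$ for every $x$.

The inequality $ve^{-v^2}\le2\sqrt L\,e^{-\chi(v)}$ gives $\|\nabla k_q\|_q\le2\sqrt L$. Both $e^{v-v^2}$ and $ve^{v-v^2}$ are bounded for $v\ge0$, so for some $C_0=C_0(m)$,

$$\int|\Phi(x)|e^{\sqrt L|x|}dx\le C_0,\qquad\int|\nabla\Phi(x)|e^{\sqrt L|x|}dx\le C_0L.$$

For $C_*\ge2$, these bounds and the mean value theorem yield

$$\|\Phi*u\|_q\le C_0\|u\|_q,\qquad\|\nabla(\Phi*u)\|_q\le C_0L\|u\|_q,\qquad\|(I-\Gamma)\phi\|_q\le2\delta\|\nabla\phi\|_q.$$

Thus $\mathcal T$ has norm at most $2C_0/C_*$. For large $C_*$ this is at most $1/2$, the series in Eq. 4 converges, and

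$$\|u_q\|_q\le8\delta\sqrt L\le1,\qquad|\psi_q-k_q|\le\pi^{-m/2}W_q.\tag{7}$$

The series satisfies $u_q=(I-\Gamma)\psi_q$. Therefore

$$\Gamma\psi_q-k_q=\Phi*u_q-u_q.\tag{8}$$

**Positivity.** We have $\int k_q\,dq=1$ and $(I-\Gamma)1=0$. By Fubini's theorem, each term of the series integrates to zero in $q$. Hence $\int\psi_q(x)\,dq=1$ for every $x$.

By Eq. 7, $\psi_q(x)\ge0$ whenever $|q-x/2|\le\sqrt L$. The negative part of $q\mapsto\psi_q(x)$ therefore has mass at most

$$\int_{|v|>\sqrt L}e^{-\chi(|v|)}dv\le e^{-L/2}\int e^{-\chi(|v|)/2}dv\le Ce^{-L/2}.$$

So the emulator's density is within $Ce^{-L/2}$ of this signed density in $L^1(dq)$, uniformly in $x$. It suffices to analyze the signed density.

**Smoothing.** The joint density of $(\xi,\xi+\rho G)$ at $(x,v)$ has the form $\gamma(v)\nu(x-\alpha v)$. Here $\alpha=2/(2+\rho^2)$, and $\gamma,\nu$ are centered Gaussian densities depending only on $m$ and $\rho$.

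Put $\zeta=\Phi*\nu-\nu$. By Eq. 8 and the evenness of $\Phi$, the two joint densities being compared differ at $(q,v)$ by

$$\gamma(v)\int(\Gamma\psi_q-k_q)(x)\,\nu(x-\alpha v)\,dx=\gamma(v)\int u_q(x)\,\zeta(x-\alpha v)\,dx.$$

Since $\int|u_q(x)|\,dq\le C$, this difference has $L^1(dq\,dv)$ norm at most $C\|\zeta\|_1$.

The Fourier transform of $\Phi$ is

$$\hat\Phi(\theta)=\mathbb E\,\hat\Phi_0\Big(\frac{\theta+\sqrt{2L}\,G}{3L}\Big)\in[0,1].$$

For $|\theta|\le3L$, we have $1-\hat\Phi(\theta)\le\mathbb P(\sqrt{2L}\,|G|>3L)\le Ce^{-L}$. The integral of the Gaussian $\hat\nu$ over $|\theta|>3L$ is also at most $Ce^{-L}$. Fourier inversion gives $\|\zeta\|_\infty\le Ce^{-L}$.

Finally, $\int|\zeta|e^{|x|}\le(C_0+1)\int\nu e^{|x|}\le C$. By Cauchy–Schwarz,

$$\|\zeta\|_1\le\|\zeta\|_\infty^{1/2}\Big(\int|\zeta|e^{|x|}\Big)^{1/2}\Big(\int e^{-|x|}\Big)^{1/2}\le Ce^{-L/2}.\qquad\square$$

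### 5.2 The Law of the Guide

**Lemma 5.4.** *If a rollout ends at a stopping time and $\operatorname{tr}S\le s^2$ almost surely, then its seed has law $\mathcal N(0,s^2I)$.*

*Proof.* Along the rollout, $\exp(i\theta\cdot M+\theta^\top S\theta/2)$ is a bounded martingale. By optional stopping,

$$\mathbb Ee^{i\theta\cdot q}=e^{-s^2|\theta|^2/2}\,\mathbb Ee^{i\theta\cdot M+\theta^\top S\theta/2}=e^{-s^2|\theta|^2/2}.\qquad\square$$

Fix an epoch. Let $\mathcal Z_k=(\mathcal V_k,\xi_{t_k})$ while the epoch continues. Once it ends, let $\mathcal Z_k$ be the final guide history alone.

Define the *ideal law* of $\mathcal Z_k$ as follows. The point $y_{t_0}$ has its law from the assisted run. The guide follows Eq. 2 under the optimal feedback. The reserve, when present, is an independent $\mathcal N(0,2s^2I)$ vector.

**Lemma 5.5.** *In the assisted run, $\mathcal Z_k$ is within total variation $Ck\varepsilon^6$ of its ideal law.*

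*Proof.* The claim is exact for $k=0$. By the definition of $\Gamma_k$, the conditional law of $\mathcal Z_{k+1}$ given $\mathcal Z_k=(v,\xi)$ is generated as follows. Draw $\hat\xi\sim\Gamma_k(\cdot\mid v,\xi)$, then $\hat q$, then $\omega\sim\mathcal K(\cdot\mid\hat q)$. If the epoch continues, the new reserve is

$$\xi^+=\xi-M+S^{1/2}G.$$

This holds because $\omega$ is fixed before the corresponding real noise is drawn. Markov kernels contract total variation. It therefore suffices to show that this kernel maps the ideal law to within $C\varepsilon^6$ of the next ideal law.

Fix $v$ and let $\xi\sim\mathcal N(0,2s^2I)$. If the epoch continues after $\omega$, then $\operatorname{tr}S\ge s^2/2$. Assumption 5.1(b) gives $S\succeq\rho^2s^2I$ with $\rho=(2\kappa)^{-1/2}$. We may thus generate the new reserve as

$$\xi^+=(\xi+\rho sG)-M+(S-\rho^2s^2I)^{1/2}G'.$$

Hence $\mathcal Z_{k+1}$ is a randomized function of $(\hat q,\xi+\rho sG)$.

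Since $3\varepsilon/s=1/(C_*L)$, Lemma 5.3 applies after scaling. At a cost of $Ce^{-L/2}=C\varepsilon^6$, we may replace $\hat q$ by $q$, where $\xi=q+q'$ with independent $\mathcal N(0,s^2I)$ summands.

By Lemma 5.4, $\omega$ now has exactly the rollout law. Given $\omega$, the vectors $q-M$, $q'$ and the added noise are independent centered Gaussians. Their covariances are $s^2I-S$, $s^2I$ and $S$. So $\xi^+\sim\mathcal N(0,2s^2I)$ given $\omega$, as the ideal law requires. $\square$

### 5.3 Following the Guide

**Lemma 5.6.** *For a sufficiently small constant $c_*$, each epoch of the assisted run has the following two properties with probability at least $1-C\varepsilon^2$. Throughout the epoch, including its endpoint, $|x_t-y_t|\le C\varepsilon L^{3/2}$. No reserve estimate is replaced.*

*Proof.* Apply Lemma 5.5 and a union bound over at most $K$ rollouts. With probability at least $1-CK^2\varepsilon^6\ge1-C\varepsilon^2$, every rollout starts with $|\xi_{t_k}|\le Cs\sqrt L$.

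Within a rollout, $\xi_t-\xi_{t_k}$ is a partial sum of real noise minus a partial sum of simulated noise. Apply Eq. 6 with $v=s^2$ to the first sum directly. Apply it to the second under the ideal law, and transfer the bound by Lemma 5.5. With probability at least $1-C\varepsilon^2$,

$$\max_t|\xi_t|\le C_1s\sqrt L,\tag{9}$$

where $C_1$ does not depend on $c_*$.

Define the accumulated mismatch

$$D_t=\sum_{u=t_0}^{t-1}\Big(\Delta\big[\mu_u(x_u,a_u)-\mu_u(y_u,a_u)\big]+\sqrt\Delta\big[\sigma_u(x_u,a_u)-\sigma_u(y_u,a_u)\big]w_u\Big).\tag{10}$$

Subtracting the two dynamics and using Eq. 5 gives

$$x_t-y_t=(x_{t_0}-\hat x_{t_0})+(\xi_t-\xi_{t_0})+D_t,\qquad|\hat\xi_t-\xi_t|\le2\varepsilon+|D_t|.\tag{11}$$

Let $R=2C_1s\sqrt L+2\varepsilon\le C\varepsilon L^{3/2}$. Stop $D$ at the first time that $|x_t-y_t|>R$. By the Lipschitz bounds and Eq. 6, except with probability $2me^{-L}$ the stopped process is bounded by

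$$\Lambda Rn\Delta+\Lambda R\sqrt{2m\,n\Delta\,L}\le C\sqrt{c_*}\,\varepsilon.$$

Choose $c_*$ so that this is at most $\varepsilon$. When this bound and Eq. 9 both hold, Eq. 11 would give $|x_t-y_t|\le R$ at the stopping time. So stopping never occurs. Then $|D_t|\le\varepsilon$ and $|\hat\xi_t-\xi_t|\le3\varepsilon$ throughout the epoch. $\square$

**Analysis Summary** In each epoch, the guide has almost exactly the optimal law and the state stays within $C\varepsilon L^{3/2}$ of it. This distance is paid once per epoch, and there are only $O(L^4)$ epochs.

*Proof. (Theorem 5.2)* Consider an epoch $[t_0,t']$ of the assisted run. By Lemma 5.6, then Lemma 5.5 and dynamic programming,

$$\begin{aligned}\mathbb E\Big[\Delta\sum_{t=t_0}^{t'-1}f_t(x_t,a_t)+V_{t'}(x_{t'})\Big]&\ge\mathbb E\Big[\Delta\sum_{t=t_0}^{t'-1}f_t(y_t,a_t)+V_{t'}(y_{t'})\Big]-C\varepsilon L^{3/2}\\&\ge\mathbb EV_{t_0}(y_{t_0})-C\varepsilon L^{3/2}\\&\ge\mathbb EV_{t_0}(x_{t_0})-C\varepsilon L^{3/2}.\end{aligned}$$

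Here $y_{t'}$ is the guide before it is restarted. Summing over epochs shows that the assisted run earns at least $V^{\rm full}-C\varepsilon L^{11/2}$.

Now drive the actual and assisted runs with the same randomness. They agree until the first replacement. If it replaces $\hat x_t$, the tracker has also failed in the actual run, which has probability at most $p$. By Lemma 5.6, the probability of replacing any reserve estimate is at most $CL^4\varepsilon^2$. The two expected rewards therefore differ by at most $4\Lambda(p+CL^4\varepsilon^2)$.

Every rollout except the last of its epoch has $\operatorname{tr}S\ge s^2/2$. So there are at most $2\Lambda^2/s^2+CL^4\le C\varepsilon^{-2}$ macro-actions. $\square$

## 6 Consequences and Hard Instances

### 6.1 Sensing Budgets and VoI Thresholds

Suppose $x_0$ is known and the agent may request a reading $z_t=x_t+v_t$. The law of $v_t$ given the past may depend on $(t,x_t)$. We require it to be sub-Gaussian with parameter $r\in[0,1]$:

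$$\mathbb E[e^{\theta\cdot v_t}\mid x_t]\le e^{r^2|\theta|^2/2}\quad\text{for all }\theta.$$

This includes dark-light sensors, whose noise varies with position. Here $V^*$ is the optimal value when every reading is taken.

The rule of [1], with exact and undiscounted backups, starts from $\hat V_H(b)=\mathbb E_bg$ and computes

$$V_t^{OLP}(b)=\max_a\big\{\Delta\,\mathbb E_bf_t(\cdot,a)+\hat V_{t+1}(b^{a,*})\big\},\qquad V_t^{CLP}(b)=\max_a\big\{\Delta\,\mathbb E_bf_t(\cdot,a)+\mathbb E_z\hat V_{t+1}(b^{a,z})\big\}.$$

The beliefs $b^{a,*}$ and $b^{a,z}$ are the updates without and with a reading. The rule sets $\hat V_t=V_t^{OLP}$ if $V_t^{CLP}-V_t^{OLP}\le\tau$, and $\hat V_t=V_t^{CLP}$ otherwise. Let $\hat V$ be its expected reward from $x_0$. Define

$$e(N)=N^{-1/2}+(r^2/N)^{1/4},\qquad\varphi(\tau)=\tau^{1/3}+(r^2\tau)^{1/5}.$$

**Theorem 6.1.** *In this setting, suppose Assumption 5.1 holds.*

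*(i) For $2\le N\le H$, some policy takes at most $N$ readings and earns at least $V^{\rm full}-Ce(N)\log^7N$.*

*(ii) For every $H$ and $0<\tau\le1/2$, we have $V^*-\hat V\le C\varphi(\tau)\log^7(1/\tau)$.*

*Proof.* (i) Read every $\lceil H/N\rceil$ steps. Estimate the state by the average of the last $j=\max\{1,\lceil r\sqrt N\rceil\}$ readings, using $x_0$ until $j$ readings are available.

Each averaging window lasts at most $2j/N$ time units. Apply Eq. 6 with $2\log N$ in place of $L$, together with the sub-Gaussian tail bound, to each of the at most $N$ windows. Except with probability $C/N$, every estimation error is at most

$$C\big(\sqrt{j/N}+r/\sqrt j\big)\sqrt{\log N}\le Ce(N)\sqrt{\log N}=:\varepsilon.$$

We may take $\varepsilon\ge N^{-1/2}\ge H^{-1/2}$. If $\varepsilon>1/2$, the claim is trivial. Otherwise apply Theorem 5.2.

(ii) In both cases of the backup, $\hat V_t\ge\max\{V_t^{OLP},V_t^{CLP}-\tau\}$. The right side is the Bellman backup when a reading costs $\tau$. By backward induction, every policy with expected reward $J$ and at most $N$ readings satisfies

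$$\hat V\ge J-\tau N.$$

Take $N=\lceil\varphi(\tau)/\tau\rceil\ge2$. Then $e(N)\le\varphi(\tau)$ and $\tau N\le2\varphi(\tau)$. If $N\le H$, use the policy from (i). If $N>H$, policies that take every reading give $V^*-\hat V\le H\tau\le2\varphi(\tau)$. $\square$

### 6.2 Matching Lower Bounds

**Theorem 6.2.** *Each of the following holds for some problem satisfying Assumption 5.1 with $d=m=\Lambda=\kappa=1$.*

*(i) Given $H$ and $0<\varepsilon\le1/2$, there is an $(\varepsilon,0)$-accurate tracker, yet $V^{\rm full}-V^*\ge\varepsilon/5$.*

*(ii) Given $N\ge1$, $r\in[0,1]$ and sufficiently large $H$, every policy with at most $N$ expected readings earns at most $V^*-e(N)/100$. This includes policies that choose their reading times adaptively.*

*(iii) Given $0<\tau\le1/2$, $r\in[0,1]$ and sufficiently large $H$, we have $V^*-\hat V\ge\varphi(\tau)/15$.*

*Proof.* Let $\mu=0$, $\sigma=1$ and $g=0$. The actions are $A\ge6$ equally spaced angles, and $f(x,a)=\ell\cos(x/\ell-a)$ for a scale $\ell\le1$. Then $V^{\rm full}\ge\ell\cos(\pi/A)>3\ell/4$.

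(i) Let $\ell=\varepsilon/\pi$, let $x_0$ be uniform on $[-\varepsilon,\varepsilon]$, and let $\hat x_t=z_t=x_t-x_0$. The readings are independent of $x_0$, so the phase $x_t/\ell$ is conditionally uniform modulo $2\pi$. Every policy earns zero.

For the other parts, take $x_0=0$ and Gaussian sensor noise of variance $r^2$. Every belief is then Gaussian. A step adds $\Delta$ to its variance $P$. A reading adds $1/r^2$ to $1/P$, or sets $P=0$ if $r=0$. The best expected value of $f$ lies between $\ell\cos(\pi/A)e^{-P/(2\ell^2)}$ and $\ell e^{-P/(2\ell^2)}$. When every reading is taken, induction gives $P\le r\sqrt\Delta$. So for large $H$ we have $V^*\ge3\ell/4$ and $\Delta\le\ell^2$.

(ii) Let $\ell=e(N)/50$ and $\bar P=6\ell^2$, so that $\bar P\le\max\{1/N,r/\sqrt N\}/100$. Consider the positive potential $1/(P+\bar P)$, which starts at $1/\bar P$. A reading raises it by at most $\min\{1/\bar P,1/r^2\}$. Every step lowers it, by at least $\Delta/(6\bar P^2)$ if $P\le\bar P$. The expected fraction of steps with $P\le\bar P$ is therefore at most

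$$6\bar P+6N\min\{\bar P,\bar P^2/r^2\}\le1/8.$$

The expected reward is at most $\ell(1/8+e^{-3})\le\ell/4$, so the regret is at least $\ell/2$.

(iii) Let $\ell=\varphi(\tau)/6\le1/3$. From variance $P$ at time $t$, the value of never reading again lies between $\cos(\pi/A)\beta_te^{-P/(2\ell^2)}$ and $\beta_te^{-P/(2\ell^2)}$, where

$$\beta_t=\ell\Delta\sum_{0\le j<H-t}e^{-j\Delta/(2\ell^2)}\le3\ell^3.$$

As a function of $1/P$, the quantity $e^{-P/(2\ell^2)}$ is $2\ell^2$-Lipschitz. Suppose all later backups at Gaussian beliefs are open-loop. Since actions do not affect beliefs, the current VoI is at most

$$3\ell^3\big(\min\{1,2\ell^2/r^2\}+1-\cos(\pi/A)\big).$$

This is at most $\tau$ for large $A$. By backward induction the rule never reads. Hence $\hat V\le3\ell^3\le\ell/3$, and the regret is at least $5\ell/12\ge\varphi(\tau)/15$. $\square$

### 6.3 Mean-Square Accuracy

Theorem 5.2 asks for accuracy at all times. If accuracy holds only on average, the exponent changes. Define

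$$e_t^2=\sup_{\text{policies}}\mathbb E|\hat x_t-x_t|^2,\qquad\bar\varepsilon^2=\Delta\sum_{t<H}e_t^2.$$

**Theorem 6.3.** *Under Assumption 5.1(a) alone,*

$$V^{\rm full}-V^*\le C(d,\Lambda)\big(\sqrt{\bar\varepsilon}+H^{-1/2}\big).$$

*Conversely, for each $\eta\in[2/H,1]$, some problem satisfying all of Assumption 5.1 with $d=\Lambda=\kappa=1$ has $\bar\varepsilon\le\eta$ and $V^{\rm full}-V^*\ge c\sqrt\eta$, for a universal $c>0$.*

*Proof.* **Upper bound.** Put $n=\max\{1,\lceil\bar\varepsilon H\rceil\}$ and $h=n\Delta$. We may assume $h\le1$. Some grid $t_k=t_0+kn<H$, with $t_0<n$, satisfies $\sum_ke_{t_k}^2\le\bar\varepsilon^2/h\le h$. Acting arbitrarily before $t_0$ costs at most $C\sqrt h$, because $V_{t_0}$ is Lipschitz.

Start the guide at $\hat x_{t_0}$ and use rollouts of $n$ steps, the last possibly shorter. Set $s^2=\Lambda^2h$ and draw $q_0\sim\mathcal N(0,s^2I)$. At time $t_k$, sample and execute a rollout from $\mathcal K(\cdot\mid q_k)$. Let $B_k$ and $M_k$ be its total drift and noise. Let $M_k'$ be the same noise sum with $w_u$ in place of $\tilde w_u$.

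At time $t_{k+1}$, the agent samples $M_k''$ from the conditional law of $M_k'$ given all it knows. It sets

$$q_{k+1}=q_k-M_k+M_k''.$$

Replacing $M_k''$ by $M_k'$ preserves the joint law with everything known before this draw. By Lemma 5.4 and Eq. 3, induction shows that $q_k\sim\mathcal N(0,s^2I)$ independently of the guide's history. The guide thus has exactly the optimal law.

Let $\bar x_k$ be the agent's conditional mean of $x_{t_k}$. Its mean squared error is at most $e_{t_k}^2$. Put $U_k=\bar x_k-y_{t_k}-q_k$, so that

$$U_{k+1}-U_k=\bar x_{k+1}-\bar x_k-B_k-M_k''.$$

The same replacement shows that $U_{k+1}$ has the law of

$$U_k+(\bar x_{k+1}-x_{t_{k+1}})-(\bar x_k-x_{t_k})+D^{(k)},$$

where $D^{(k)}$ is the sum in Eq. 10 over this rollout. Both estimation errors and the martingale part of $D^{(k)}$ are orthogonal to $U_k$.

Let $d_k=\mathbb E|U_k|^2+e_{t_k}^2+h$. Throughout rollout $k$ we have $\mathbb E|x_t-y_t|^2\le Cd_k$. Thus $\mathbb E|D^{(k)}|^2\le Chd_k$, and the drift part of $D^{(k)}$ has $L^2$ norm at most $Ch\sqrt{d_k}$. It follows that

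$$\mathbb E|U_{k+1}|^2\le(1+Ch)\,\mathbb E|U_k|^2+C\big(e_{t_k}^2+e_{t_{k+1}}^2+h^2\big).$$

Since $\mathbb E|U_0|^2\le Ch$ and there are at most $2/h$ rollouts, Grönwall's inequality gives $d_k\le Ch$. The Lipschitz rewards then give regret at most $C\sqrt h$.

**Lower bound.** Let $n=\lfloor\eta H/2\rfloor$ and $\ell^2=n\Delta\in[\eta/4,\eta/2]$. Take $x_0=0$, $\mu=f=0$ and $g(x)=\ell\cos(x/\ell)$. Set $\sigma=0$ before the last $2n$ steps. Set $\sigma=1$ for the next $n$ steps, and $\sigma=a\in\{0,1\}$ for the final $n$.

Give the agent no readings. The tracker $\hat x_t=0$ has $\bar\varepsilon\le2\ell^2\le\eta$, and every policy earns at most $\ell e^{-1/2}$. A fully informed agent can keep the noise on exactly when $g(x_{H-n})<0$. It earns

$$\ell e^{-1/2}+\ell(1-e^{-1/2})\,\mathbb E\max\{-\cos G,0\}.\qquad\square$$

## 7 Conclusion

For Lipschitz POMDPs with well-conditioned Gaussian dynamics, the total value of perfect information is at most the uniform tracking error, up to logarithms and down to the scale $H^{-1/2}$ of a single step. This holds for every sensor. For sub-Gaussian position sensors, it determines the worst-case regret of a sensing budget and of exact VoI thresholding, again up to logarithms.

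Three questions remain open. We do not know whether Theorem 5.2 holds without Assumption 5.1(b), or whether any logarithm is necessary. We also make no claim about planning time, since the construction uses an optimal fully observed policy and conditional laws that may be costly to compute.

## Broader Impact

These results let a designer state sensing requirements in terms of localization, separately from the reward. They also show that the error criterion matters: a small average error can hide a brief outage that costs its square root in reward. The constants may be large, and the guarantees assume a known model and Lipschitz rewards. They do not cover hard safety constraints.
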